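\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathcal{R}_p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Zero--One Law for the Curse of Dimensionality\\ in Neural Network Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a Lipschitz activation function, mean-field training of a shallow network on a $C^r$ target on $[0,1]^d$ may reduce the risk no faster than $t^{-\frac{4r}{d-2r}}$, however wide the network is. This paper determines all activation functions for which a width-independent obstruction exists, and finds only two cases. If a single nonzero function has correlation $O(1+|w|+|b|)$ with the neurons $\sigma(w\cdot x+b)$, then the Lipschitz exponent holds, up to logarithms, at all widths and all large times. One explicit target serves for all these activations, and the underlying approximation exponent is optimal in this class. Otherwise there is no obstruction: from a target-independent initialization with finite second moment, gradient flow on the outer weights drives the population risk of every $L^2$ target to zero at every time $t>0$ as the width grows. The same holds when all weights are trained, provided that the activation does not oscillate at infinity. The activations $\mathrm{ReLU}^k$ with $k>1$ belong to the second case. Growth of the Lipschitz constant does not decide the matter: $y\log(1+|y|)$ belongs to the first case and $|y|\log(1+|y|)$ to the second.
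\end{abstract}

\section{Introduction}
A computational problem suffers from the curse of dimensionality when the resources needed for a given accuracy grow exponentially with the dimension. For neural networks, the resources usually counted are neurons and samples. Training time is a third resource, and it can be cursed even when the other two are unlimited.

Wojtowytsch and E~\cite{WE} proved this for Lipschitz targets and shallow networks in the mean-field scaling. Na and Yang~\cite{NY} extended the result to targets in $C^r([0,1]^d)$ with $r<d/2$. For a Lipschitz activation, they showed that some such target has a population risk which is not $O(t^{-\gamma})$ for any $\gamma>\frac{4r}{d-2r}$. Their theorem covers every width, finite or infinite, and every initialization with finite second moment. They also considered activations whose Lipschitz constant on $[-x,x]$ is $O(x^\delta)$, such as $\mathrm{ReLU}^k$. There they obtained the exponent $\frac{(4+2\delta)r}{d-2r}$, but only at a fixed width, with a target depending on that width. The case of infinite width was left open~\cite[Appendix D]{NY}.

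The distinction matters. Sums of $m$ ridge functions are not dense when $d\ge2$~\cite{Maiorov}, so at a fixed width some smooth targets are never learned at all. Only a bound that is uniform in the width isolates the cost of time. We therefore ask: \emph{for which activation functions does the curse hold uniformly in the width, and which exponents can occur?} The fixed-width result suggests a scale of exponents that deteriorates gradually with $\delta$. In fact, the curse either holds with the Lipschitz exponent or disappears.

\begin{theorem}\label{informal}
Let $\sigma:\R\to\R$ be continuous and let $r<d/2$ be a positive integer. Exactly one of the following holds for shallow networks with activation $\sigma$ in the mean-field regime.
\begin{enumerate}
\item[(A)] For an explicit target $\phi_r\in C^r([0,1]^d)$ that does not depend on $\sigma$, the gradient flow of the population or empirical risk, on all weights or on the outer weights alone, satisfies
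\[
\|f_t-\phi_r\|_{L^2([0,1]^d)}^2\ge t^{-\frac{4r}{d-2r}-o(1)}\qquad(t\to\infty),
\]
uniformly over all widths and all initializations of bounded second moment and risk.
\item[(B)] There is an i.i.d.\ initialization with finite second moment such that, almost surely, for every target $\phi\in L^2([0,1]^d)$ and every $t>0$, the gradient flow of the population risk on the outer weights satisfies
\[
\|f_t-\phi\|_{L^2([0,1]^d)}\to0\qquad\text{as the width tends to infinity.}
\]
\end{enumerate}
If $\sigma$ is non-oscillating (Definition~\ref{def:nonosc}), then in case (B) all weights may be trained.
\end{theorem}

The precise statements are in Section~\ref{sec:main}. The contributions are the following.
\begin{itemize}
\item Theorem~\ref{approx} proves the dichotomy for approximation under a second-moment budget $\kappa$. The worst error over the unit ball of $C^r$ is either identically zero or at least of order $\kappa^{-\frac{2r}{d-2r}}$. For every $\delta>0$, this order is attained by an activation with Lipschitz growth $O(x^\delta)$.
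\item Theorem~\ref{slow} proves case (A). It removes both $\delta$ and the width restriction for every activation for which the latter can be removed. The bound holds at all large times, and the target is given by a formula, which answers the question on explicit constructions in~\cite[Section 7]{NY}.
\item Theorem~\ref{fast} proves case (B). In particular, the fixed-width theorem of~\cite{NY} has no width-uniform version for $\mathrm{ReLU}^k$, $k>1$. A Student initialization of finite variance makes the training time of the ordinary gradient flow tend to zero.
\item Theorem~\ref{tail} shows that case (B) needs the tail of the initialization. With zero outer weights and bounded inner weights, a worst-case curse holds at all widths for every $C^1$ activation.
\end{itemize}

\section{Related Works}
\subsection{Mean-field training and lazy training}
The description of wide shallow networks by Wasserstein gradient flows was developed in~\cite{CB,MMN}, among other works. Recent results include well-posedness and global convergence criteria for wider classes of nonlinearities~\cite{PPP}, and local convergence rates for ReLU networks~\cite{CCCF}. The lower bounds of~\cite{WE,NY} combine an approximation bound with the at most linear growth of the second moment along the flow~\cite[Lemma 3.3]{W}. Case (A) follows this scheme, with a new approximation bound.

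The mechanism in case (B) is a form of the lazy training of Chizat, Oyallon and Bach~\cite{COB}. In their setting, laziness comes from rescaling the output of the network. Here the mean-field scaling is kept and the second moment stays bounded. The argument uses only a small subpopulation of neurons in the tail, and it does not need the tangent kernel of the whole network to be stable.

\subsection{Norm-constrained approximation}
Approximation under a norm constraint goes back to Barron~\cite{Barron}. The lower bounds of~\cite{EW,NY} come from numerical integration and hold along a sequence of budgets. For ReLU, Yang and Zhou~\cite{YZ} proved the upper bound $\kappa^{-\frac{2r}{d+3-2r}}$, and Maiale~\cite{Maiale} constructed a random target that matches it at all large budgets, up to logarithms. For ReLU this is stronger than our lower bound, whose purpose is to cover the largest possible class of activations. For power activations it is known that the natural norm must be adapted to the degree~\cite{PN,BCIKNV}, and for $\mathrm{ReLU}^k$ the vanishing of the second-moment cost is a consequence of rescaling. We know of no earlier result that excludes intermediate behavior for general activations.

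Several of our tools adapt classical ideas. Donoho and Johnstone~\cite{DJ} observed that angular oscillation is unfavorable for ridge functions. Passing from one test function to all test functions is a Tauberian argument of the type used in~\cite{BPT,PV}. We also use P\'olya peaks~\cite{DS} and the differentiation argument of Leshno, Lin, Pinkus and Schocken~\cite{LLPS}.

\section{Setup}\label{sec:setup}
We use the following notation.
\begin{itemize}
\item $Q=[0,1]^d$. The inner product and norm of $L^2(Q)$ are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and the $\ell^1$ norm is $|\cdot|_1$.
\item $r$ is a positive integer with $r<d/2$, so $d\ge3$. The unit ball of $C^r(Q)$ is $\mathcal B_r$.
\item $\sigma:\R\to\R$ is continuous, and $L_x$ is its Lipschitz constant on $[-x,x]$, if finite.
\item For $z=(w,b)\in\R^{d+1}$, we write $\sigma_z(x)=\sigma(w\cdot x+b)$.
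\item $\mathcal P_n$ is the space of univariate polynomials of degree at most $n$, and
\[
E_n(F;\lambda)=\min_{P\in\mathcal P_n}\max_{|y|\le\lambda}|F(y)-P(y)|.
\]
\item For a unit vector $\omega$ and a compactly supported $G\in L^1(\R^d)$, the Radon transform $\mathsf R_\omega G\in L^1(\R)$ is defined by $\int G(x)F(\omega\cdot x)\,dx=\int\mathsf R_\omega G(s)F(s)\,ds$ for all bounded measurable $F$.
\item $c,C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $\sigma,d,r$.
\end{itemize}

A \emph{network} is a probability measure $\pi$ on pairs $\theta=(a,z)\in\R\times\R^{d+1}$ with $\int|a|\,\|\sigma_z\|\,d\pi<\infty$. Its output, its second moment and its population risk for a target $\phi$ are
\[
f_\pi=\int a\,\sigma_z\,d\pi,\qquad N(\pi)=\int|\theta|^2\,d\pi,\qquad \Rp(\pi)=\tfrac12\|\phi-f_\pi\|^2 .
\]
The approximation error at budget $\kappa$ is $e(\phi,\kappa)=\inf\{\|\phi-f_\pi\|:N(\pi)\le\kappa\}$.

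A network of width $m$ has the form $\pi_m=\frac1m\sum_{i=1}^m\delta_{\theta_i}$. With $f_t=f_{\pi_m^t}$ and $h_t=\phi-f_t$, it is trained by
\begin{equation}\label{flow}
\dot a_i=\ip{h_t}{\sigma_{z_i}},\qquad \dot z_i=\eta\,a_i\nabla_z\ip{h_t}{\sigma_z}\big|_{z=z_i},\qquad \eta\in[0,1].
\end{equation}
For $\eta=1$ this is the 2-Wasserstein gradient flow studied in~\cite{WE,NY}. For $\eta=0$ only the outer weights move. Whenever $\eta>0$ in~\eqref{flow}, we assume $\sigma\in C^1$. Solutions exist for all time by Peano's theorem and Lemma~\ref{energy}, and our results hold for every solution. The flow of the empirical risk is obtained by using the empirical inner product in~\eqref{flow}. We write $\mathcal R$ for whichever risk drives the flow.

The following property separates the two cases.

\begin{definition}
The activation $\sigma$ has \emph{linear response} if there are a nonzero $g\in L^2(Q)$ and a constant $C$ such that $|\ip{g}{\sigma_z}|\le C(1+|z|)$ for all $z\in\R^{d+1}$.
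\end{definition}

\begin{definition}\label{def:nonosc}
The activation $\sigma$ is \emph{non-oscillating of order} $n\ge1$ if $\sigma\in C^1(\R)$, $\sigma(y)=o(|y|^n)$ as $|y|\to\infty$, and there is $y_0$ such that on each of $(-\infty,-y_0)$ and $(y_0,\infty)$ the derivative $\sigma^{(n+1)}$ exists, is continuous and does not change sign. It is \emph{non-oscillating} if this holds for some $n$.
\end{definition}

Every $C^1$ function of polynomial growth that is definable in an o-minimal structure is non-oscillating~\cite{vdDM}. This includes those built from arithmetic operations, $\exp$, $\log$ and $\max$.

\begin{definition}
Let $\mu$ be a probability measure on $\R^{d+1}$. Draw an i.i.d.\ sequence $z_1(0),z_2(0),\dots$ from $\mu$, and put $a_i(0)=0$. We call $\mu$ \emph{instantaneous for} $\eta$ if, almost surely, the population flows~\eqref{flow} of the first $m$ neurons satisfy
\[
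\lim_{m\to\infty}\ \sup_{\phi\in\mathcal F}\ \Rp(\pi_m^t)=0
\]
for every $t>0$ and every compact set $\mathcal F\subset L^2(Q)$.
\end{definition}

In particular, the convergence is then uniform over $\mathcal B_r$. Finally, the hard target is
\begin{equation}\label{target}
\phi_r(x)=\sum_{j\ge1}j^{-2}\,2^{-jr}\cos\big(2^j\psi(x)\big),\qquad \psi(x)=\frac{x_1^2+\dots+x_{d-1}^2}{(1+x_d)^2}.
\end{equation}
The series converges absolutely in $C^r(Q)$.

\section{Main Theorems}\label{sec:main}
The first result is the zero--one law for approximation.

\begin{theorem}\label{approx}
Let $\sigma$ be continuous.
\begin{enumerate}
\item[(a)] If $\sigma$ has linear response, then for all large $\kappa$,
\[
\sup_{\phi\in\mathcal B_r}e(\phi,\kappa)\ge c\,\kappa^{-\frac{2r}{d-2r}},\qquad
e(\phi_r,\kappa)\ge c\,\kappa^{-\frac{2r}{d-2r}}(\log\kappa)^{-\frac{2d}{d-2r}}.
\]
\item[(b)] If $\sigma$ does not have linear response, then $e(\phi,\kappa)=0$ for all $\phi\in L^2(Q)$ and all $\kappa>0$, even when the infimum is restricted to networks of finite width.
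\item[(c)] For $0<\delta\le1$, the activation $\sigma(y)=y\cos(|y|^\delta)$ has linear response and $L_x=O(x^\delta)$. It satisfies $\sup_{\phi\in\mathcal B_r}e(\phi,\kappa)\le C\kappa^{-\frac{2r}{d-2r}}$ for all large $\kappa$.
\end{enumerate}
\end{theorem}

Part (a) yields the curse in training time.

\begin{theorem}\label{slow}
Let $\sigma$ have linear response, and let $M>0$. There are $c,t_0>0$, depending only on $\sigma,d,r,M$, with the following property. Every flow~\eqref{flow} of the population or empirical risk for the target $\phi_r$, with $N(\pi^0)\le M$ and $\mathcal R(\pi^0)\le M$, satisfies
\[
\Rp(\pi^t)\ge c\,t^{-\frac{4r}{d-2r}}(\log t)^{-\frac{4d}{d-2r}}\qquad\text{for all }t\ge t_0.
\]
The same bound holds for every curve of networks, of finite or infinite width, with $N(\pi^t)\le2M(1+t)$.
\end{theorem}

The last sentence covers 2-Wasserstein gradient flows of infinite width or with a nonsmooth activation, whenever they exist, because they satisfy $N(\pi^t)\le2[N(\pi^0)+\mathcal R(\pi^0)t]$~\cite[Lemma 3.3]{W}.

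Conversely, suppose that $\sigma$ does not have linear response. Since the population flow decreases the risk, Theorem~\ref{approx}(b) already rules out every positive lower bound of this kind, for every target and every $\eta$. That argument lets the initialization depend on the target. The next theorem removes this dependence, so that the target is actually learned by the flow.

\begin{theorem}\label{fast}
Suppose that $\sigma$ does not have linear response, and let $\kappa>0$.
\begin{enumerate}
\item[(a)] Some $\mu$ with $\int|z|^2d\mu\le\kappa$ is instantaneous for $\eta=0$.
\item[(b)] If $\sigma$ is non-oscillating, then some $\mu$ with $\int|z|^2d\mu\le\kappa$ is instantaneous for every $\eta\in[0,1]$.
\end{enumerate}
Moreover, if $\sigma(y)=\max\{0,y\}^k$ with real $k>1$, and $2<\nu<k+1$, then the Student distribution with density proportional to $(1+|z|^2/\nu)^{-(d+1+\nu)/2}$ has finite second moment and is instantaneous for every $\eta\in[0,1]$.
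\end{theorem}

\begin{remark}
By Lemma~\ref{profile}, a non-oscillating activation of order $n$ has linear response if and only if $E_n(\sigma;\lambda)=O(\lambda)$. For example, let $\sigma_1(y)=y\log(1+|y|)$ and $\sigma_2(y)=|y|\log(1+|y|)$. For $|s|\le1\le\lambda$,
\[
\sigma_1(\lambda s)=s\,\lambda\log\lambda+O(\lambda),\qquad \sigma_2(\lambda s)=|s|\,\lambda\log\lambda+O(\lambda).
\]
Thus Theorem~\ref{slow} applies to $\sigma_1$ and Theorem~\ref{fast}(b) to $\sigma_2$, although the two have the same absolute value and the same $L_x$.
\end{remark}

The last result shows that an instantaneous $\mu$ must have unbounded support.

\begin{theorem}\label{tail}
Let $\sigma\in C^1$, $\rho>0$ and $t\ge1$, and put
\[
S=1+\sup\{|\sigma_z(x)|+|\nabla_z\sigma_z(x)|:x\in Q,\ |z|\le\rho+1\}.
\]
There is $\phi\in\mathcal B_r$ such that every population flow~\eqref{flow}, of any width, with $a_i(0)=0$ and $|z_i(0)|\le\rho$ satisfies $\Rp(\pi_m^t)\ge c\,(St)^{-12r/d}$. Here $c$ depends only on $d$ and $r$.
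\end{theorem}

The constant $12$ is not optimized. If $L_x=O(x^\delta)$ and the inner weights are Gaussian, one can take $S=O((\log m)^{(1+\delta)/2})$ with high probability. The worst-case risk at a fixed time then decreases at most like a power of $\log m$.

\section{Key Lemmas}
\subsection{Energy estimates along the gradient flow}
The estimates~\eqref{en} below are standard, see~\cite{W}. Inequality~\eqref{corr} says that a residual of large norm must correlate with the target. It will allow us to use weak compactness.

\begin{lemma}\label{energy}
Along~\eqref{flow}, the risk $\mathcal R$ is nonincreasing and
\begin{equation}\label{en}
\frac1m\sum_i\int_0^t|\dot\theta_i|^2ds\le\mathcal R(\pi^0_m),\qquad
\frac1m\sum_i|\theta_i(t)-\theta_i(0)|^2\le t\,\mathcal R(\pi^0_m).
\end{equation}
In particular, $N(\pi^t_m)\le2[N(\pi^0_m)+\mathcal R(\pi^0_m)t]$. For the population flow with all $a_i(0)=0$, we also have $\|h_t\|\le\|\phi\|$ and
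\begin{equation}\label{corr}
t\,\|h_t\|^2\le\int_0^t\ip{h_s}{\phi}\,ds .
\end{equation}
\end{lemma}
\begin{proof}
The chain rule and $\eta\le1$ give $-\frac{d}{dt}\mathcal R\ge\frac1m\sum_i|\dot\theta_i|^2$. Integration and the Cauchy--Schwarz inequality give~\eqref{en}. For the population flow,
\begin{equation}\label{aid}
\frac{d}{dt}\,\frac1{2m}\sum_ia_i^2=\ip{h_t}{f_t}=\ip{h_t}{\phi}-\|h_t\|^2 .
\end{equation}
If $a_i(0)=0$, the integral of the left side is nonnegative. Since $\|h_s\|$ is nonincreasing, \eqref{corr} follows.
\end{proof}

\subsection{Consequences of having, or lacking, linear response}
Linear response concerns one function $g$. The next lemma, proved in Appendix~\ref{app:tauber}, extends it to all smooth test functions with enough vanishing moments, with no loss at small scales.

\begin{lemma}\label{tauber}
Let $\sigma$ have linear response. There is an integer $n\ge0$ such that for all $\lambda,b\in\R$, all $0<\epsilon\le1$ and all $v\in C^\infty(\R)$ supported in $[-\sqrt d,\sqrt d]$,
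\[
\Big|\int v^{(n)}(s)\,\sigma(\lambda s+b)\,ds\Big|\le C(1+|\lambda|+|b|)\big(\epsilon^{-n}\|v\|_{L^1}+\epsilon\,\|v^{(n+1)}\|_{L^1}\big).
\]
\end{lemma}

In the opposite case, duality gives cheap approximations.

\begin{lemma}\label{dense}
Suppose that $\sigma$ does not have linear response, and let $\epsilon>0$. The finite sums $\sum_ic_i\sigma_{z_i}/(1+|z_i|)$ with $\sum_i|c_i|\le\epsilon$ are dense in $L^2(Q)$.
\end{lemma}
\begin{proof}
These sums form a symmetric convex set. If it were not dense, the Hahn--Banach theorem would give a nonzero $g$ such that $\ip{g}{\cdot}$ is bounded on it. Then $\sigma$ would have linear response.
\end{proof}

\subsection{A fooling function for all ridge functions}
The phase $\psi$ in~\eqref{target} is constant along rays from the point $(0,\dots,0,-1)$. Every hyperplane tangent to one of its level sets therefore passes through that point. As a result, the Radon transform of a wave with phase $\psi$ is concentrated near a single offset in each direction.

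Call a family of smooth complex functions \emph{bounded} if it is bounded in every $C^l$ and its members are supported in a common compact subset of $(0,1)^d$. The following lemma is proved in Appendix~\ref{app:radon}.

\begin{lemma}\label{radon}
For every bounded family and every integer $l\ge0$, there is $C_l$ such that
\[
\big\|\big(\mathsf R_\omega(\chi e^{i\xi\psi})\big)^{(l)}\big\|_{L^1(\R)}\le C_l\,\xi^{\,l-d/2}
\]
for all $\chi$ in the family, all unit vectors $\omega$ and all $\xi\ge1$.
\end{lemma}

For $l=0$, this says that $\chi e^{i\xi\psi}$ has correlation $O(\xi^{-d/2})$ with every ridge function bounded by one, however rough. Combining Lemmas~\ref{tauber} and~\ref{radon} gives the test functions that we need.

\begin{lemma}\label{test}
Let $\sigma$ have linear response. There are functions $G_\xi$ with $\|G_\xi\|\le C$ such that for all $z$, all large $\xi$ and all large integers $l$,
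\[
|\ip{G_\xi}{\sigma_z}|\le C\xi^{-d/2}(1+|z|),\qquad \ip{G_\xi}{\cos(\xi\psi)}\ge c,\qquad \ip{G_{2^l}}{\phi_r}\ge c\,l^{-2}2^{-lr}.
\]
\end{lemma}
\begin{proof}
Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $\chi\ge0$. With $n$ from Lemma~\ref{tauber} and $\xi\ge1$, set
\[
G_\xi=(-\xi^{-2}\Delta)^n\big(\chi\cos(\xi\psi)\big).
\]
Write $w=\lambda\omega$ with $|\omega|=1$, and let $v=\mathsf R_\omega(\chi\cos(\xi\psi))$. Then $\mathsf R_\omega G_\xi=(-1)^n\xi^{-2n}v^{(2n)}$. Apply Lemma~\ref{tauber} to $v^{(n)}$ with $\epsilon=1/\xi$, and then Lemma~\ref{radon}:
\[
|\ip{G_\xi}{\sigma_z}|\le C(1+|z|)\,\xi^{-2n}\big(\xi^n\|v^{(n)}\|_{L^1}+\xi^{-1}\|v^{(2n+1)}\|_{L^1}\big)\le C(1+|z|)\,\xi^{-d/2}.
\]

Next, $G_\xi=\mathrm{Re}(\chi_\xi e^{i\xi\psi})$, where the $\chi_\xi$ form a bounded family and $\chi_\xi=\chi|\nabla\psi|^{2n}+O(1/\xi)$. Hence $\|G_\xi\|\le C$, and
\[
\ip{G_\xi}{\cos(\xi'\psi)}=\frac12\,\mathrm{Re}\int\chi_\xi\big(e^{i(\xi+\xi')\psi}+e^{i(\xi-\xi')\psi}\big)dx .
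\]
Since $\nabla\psi\ne0$ on $(0,1)^d$, repeated integration by parts gives $|\int\chi_\xi e^{is\psi}dx|\le C|s|^{-r-1}$ for $s\ne0$. For $\xi'=\xi$, the inner product therefore tends to $\frac12\int\chi|\nabla\psi|^{2n}>0$. For $\xi=2^l$ and $\xi'=2^j$ with $j\ne l$, we have $|\xi\pm\xi'|\ge2^{l-1}$, so the inner product is $O(2^{-l(r+1)})$ uniformly in $j$. Summing over $j$ in~\eqref{target} proves the last estimate.
\end{proof}

\subsection{Superlinear profiles and stable coercivity}
When the inner weights move, we need neurons that remain useful after a displacement.

\begin{definition}\label{def:profile}
The activation $\sigma$ has a \emph{superlinear profile} if there are an integer $n$, numbers $y_j\in\R$ and $\lambda_j,A_j>0$, and polynomials $P_j\in\mathcal P_n$, $j\ge1$, with two properties. First, the functions
\[
\tau_j(s)=\frac{\sigma(y_j+\lambda_js)-P_j(s)}{A_j}
\]
converge uniformly on $[-1,1]$ to a function $\tau$ that is not a polynomial on $[-1,1]$. Second, $\lambda_jA_j/\rho_j^2\to\infty$, where $\rho_j=1+|y_j|+\lambda_j$.
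\end{definition}

Let $U=\{z\in\R^{d+1}:|z|_1<1\}$, let $\upsilon$ be the uniform probability measure on $U$, and put $T_j(w,b)=(\lambda_jw,\,y_j+\lambda_jb)$. We denote the 2-Wasserstein distance by $W_2$.

\begin{lemma}\label{coercive}
Let $\sigma$ have a superlinear profile, and let $\mathcal K\subset L^2(Q)$ be weakly compact with $0\notin\mathcal K$. There is $\gamma>0$ such that
\[
\int\ip{g}{\sigma_{T_jz}}^2\,d\varrho(z)\ge\gamma A_j^2
\]
for all $j\ge1/\gamma$, all $g\in\mathcal K$ and all probability measures $\varrho$ with $W_2(\varrho,\upsilon)\le\gamma$.
\end{lemma}
\begin{proof}
Suppose not. Along a subsequence of indices $j\to\infty$, there are then $g_j\rightharpoonup g\in\mathcal K$ and $\varrho_j\to\upsilon$ such that
\[
\int_U(q_j+V_j)^2d\varrho_j\to0,\qquad V_j(w,b)=\int_Qg_j(x)\,\tau_j(w\cdot x+b)\,dx .
\]
Here $q_j(w,b)=A_j^{-1}\int_Qg_j(x)P_j(w\cdot x+b)\,dx$ is a polynomial in $z$ of degree at most $n$.

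The functions $\tau(w\cdot x+b)$ with $z\in\overline U$ form a compact subset of $L^2(Q)$. Hence $V_j$ converges uniformly on $\overline U$ to the continuous function $V(w,b)=\int_Qg(x)\tau(w\cdot x+b)\,dx$. Since $\upsilon(\partial U)=0$, the quadratic forms $q\mapsto\int_Uq^2d\varrho_j$ on polynomials of degree at most $n$ converge to a positive definite form. The $q_j$ are therefore bounded, and a subsequence converges to a polynomial $q$ with $\int_U(q+V)^2d\upsilon=0$. Thus $V$ is a polynomial of degree at most $n$ on $U$.

For $\varphi\in C_c^\infty(-1,1)$ and all small $w$, it follows that
\[
0=\int\varphi^{(n+1)}(b)V(w,b)\,db=\int_Qg(x)\int\varphi^{(n+1)}(s-w\cdot x)\,\tau(s)\,ds\,dx .
\]
Applying $\partial_w^\beta$ at $w=0$ gives $\int_Qg(x)x^\beta dx\cdot\int\varphi^{(n+1+|\beta|_1)}\tau\,ds=0$. Since $\tau$ is not a polynomial, the second factor is nonzero for some $\varphi$. All moments of $g$ therefore vanish, so $g=0$. This contradicts $0\notin\mathcal K$.
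\end{proof}

The last lemma, proved in Appendix~\ref{app:profile}, supplies the profile.

\begin{lemma}\label{profile}
If $\sigma$ is non-oscillating of order $n$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\sigma$ does not have linear response;
\item[(ii)] $\sup_{\lambda\ge1}E_n(\sigma;\lambda)/\lambda=\infty$;
\item[(iii)] $\sigma$ has a superlinear profile.
\end{enumerate}
\end{lemma}

\section{Proofs of the Main Theorems}
Theorems~\ref{approx}, \ref{slow} and~\ref{fast} are proved here, and Theorem~\ref{tail} in Appendix~\ref{app:tail}. Theorem~\ref{informal} follows from Theorems~\ref{slow} and~\ref{fast}. Its two cases exclude each other because $N(\pi_m^0)\to\int|z|^2d\mu$ almost surely.

\subsection{Proof of Theorem \ref{approx}}
\begin{proof}
(a) Let $\kappa\ge1$ and $N(\pi)\le\kappa$. By Lemma~\ref{test},
\[
|\ip{G_\xi}{f_\pi}|\le C\xi^{-d/2}\int|a|(1+|z|)\,d\pi\le C\xi^{-d/2}\kappa .
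\]
Since $\|G_\xi\|\le C$, every target satisfies
\begin{equation}\label{dual}
C\,e(\phi,\kappa)\ge\ip{G_\xi}{\phi}-C\xi^{-d/2}\kappa .
\end{equation}
For a small constant $c_0$, the function $\phi=c_0\xi^{-r}\cos(\xi\psi)$ belongs to $\mathcal B_r$. Choose $\xi^{d/2-r}=C'\kappa$ with $C'$ large. The right side of~\eqref{dual} is then at least $c\xi^{-r}$, which gives the first bound.

For $\phi_r$, take $\xi=2^l$, where $l$ is the least positive integer with $l^{-2}2^{l(d/2-r)}\ge C'\kappa$. Then $e(\phi_r,\kappa)\ge c\,l^{-2}2^{-lr}$. Minimality gives $2^{l(d/2-r)}\le C\kappa l^2$ and $l\le C\log\kappa$. The second bound follows, because $2+\frac{4r}{d-2r}=\frac{2d}{d-2r}$.

(b) Approximate $\phi$ by a sum as in Lemma~\ref{dense}, with $\epsilon=\min\{1,\kappa/2\}$. Put mass $|c_i|/(1+|z_i|)^2$ at $\big(\mathrm{sgn}(c_i)(1+|z_i|),\,z_i\big)$, and the remaining mass at the origin. This network represents the sum and has $N\le2\epsilon\le\kappa$. Rounding the masses $|c_i|/(1+|z_i|)^2$ down to nearby rationals gives a network of finite width.

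(c) The bound $|\sigma(y)|\le|y|$ gives linear response, and $|\sigma'(y)|\le1+\delta|y|^\delta$. Extend $\phi\in\mathcal B_r$ to a $3\mathbb Z^d$-periodic function with $H^r$ norm at most $C$, and truncate its Fourier series at frequency $\xi\ge1$. By Parseval's identity and the Cauchy--Schwarz inequality, the truncation $T=\sum_lc_l\cos(\zeta_l\cdot x+\vartheta_l)$, with $c_l\ge0$, satisfies
\[
\|\phi-T\|\le C\xi^{-r},\qquad \sum_lc_l\le C\xi^{d/2-r}.
\]
For each $l$, let $b_l\to\infty$ through values with $b_l^\delta\equiv\vartheta_l\pmod{2\pi}$, and let $w_l=\delta^{-1}b_l^{1-\delta}\zeta_l$. On $Q$ we have $(b_l+w_l\cdot x)^\delta=b_l^\delta+\zeta_l\cdot x+O(b_l^{-\delta})$. With $z_l=(w_l,b_l)$, it follows that $|z_l|/b_l\to1$ and that $\sigma_{z_l}/b_l\to\cos(\zeta_l\cdot x+\vartheta_l)$ uniformly. Put mass $c_l/b_l^2$ at $(a,z)=(b_l,z_l)$ and the remaining mass at the origin. Then $f_\pi\to T$ and $N(\pi)\to2\sum_lc_l$. Choosing $\xi^{d/2-r}$ to be a small multiple of $\kappa$ completes the proof.
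\end{proof}

\subsection{Proof of Theorem \ref{slow}}
\begin{proof}
By Lemma~\ref{energy}, or by assumption, $N(\pi^t)\le2M(1+t)$. Hence $\Rp(\pi^t)\ge\frac12e\big(\phi_r,2M(1+t)\big)^2$, and Theorem~\ref{approx}(a) applies.
\end{proof}

\subsection{Proof of Theorem \ref{fast}}
\begin{proof}
Put $\epsilon_j=2^{-j}\min\{1,\kappa\}$ for $j\ge1$.

(a) By Lemma~\ref{dense}, we can choose finite sums
\[
u_j=\sum_lc_{jl}\frac{\sigma_{z_{jl}}}{1+|z_{jl}|},\qquad\sum_l|c_{jl}|\le\epsilon_j,
\]
such that every tail of the sequence $(u_j)$ is dense in $L^2(Q)$. For each $j$, we may take the $z_{jl}$ distinct. Let $p_{jl}=|c_{jl}|/(1+|z_{jl}|)^2$, and let $\mu$ be $\sum_{j,l}p_{jl}\delta_{z_{jl}}$ with the remaining mass placed at the origin. Then $\int|z|^2d\mu\le\kappa$.

Almost surely, for each $j$ and all large $m$, every $z_{jl}$ occurs at least $p_{jl}m/2$ times among the first $m$ neurons. The inner weights do not move, so by the Cauchy--Schwarz inequality,
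\[
\ip{h_s}{u_j}^2\le\epsilon_j\sum_lp_{jl}\ip{h_s}{\sigma_{z_{jl}}}^2\le\frac{2\epsilon_j}{m}\sum_i\dot a_i^2 .
\]
Now~\eqref{en} gives $\int_0^t\ip{h_s}{u_j}^2ds\le\epsilon_j\|\phi\|^2$. Writing $\phi=(\phi-u_j)+u_j$ in~\eqref{corr}, we obtain
\[
\|h_t\|^2\le\|\phi\|\Big(\|\phi-u_j\|+\sqrt{\epsilon_j/t}\Big).
\]
A compact set $\mathcal F$ is covered by finitely many arbitrarily small balls whose centers $u_j$ have arbitrarily large indices. This proves (a).

(b) By Lemma~\ref{profile}, $\sigma$ has a superlinear profile. Let $\mu_j$ be the image of $\upsilon$ under $T_j$. We shall show that a probability measure $\mu$ with finite second moment is instantaneous for every $\eta\in[0,1]$ if there are $p_j>0$ with
\begin{equation}\label{tailcond}
\mu\ge p_j\mu_j\ \text{ for each }j,\qquad p_j\lambda_jA_j\to\infty .
\end{equation}
Such a measure exists. Pass to a subsequence with $\lambda_jA_j/\rho_j^2\ge4^j$, take $p_j=\epsilon_j/\rho_j^2$, and let $\mu$ be $\sum_jp_j\mu_j$ with the remaining mass at the origin. Since $|z|\le\rho_j$ on $T_jU$, its second moment is at most $\kappa$.

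\emph{Step 1: a subpopulation at each scale.} For each $j$, mark neuron $i$ independently with probability $p_j\frac{d\mu_j}{d\mu}(z_i(0))$. Let $I=I_{j,m}$ be the set of marked indices $i\le m$. The marked initial weights are i.i.d.\ with law $\mu_j$. Define
\[
\varrho_s=\frac1{|I|}\sum_{i\in I}\delta_{T_j^{-1}z_i(s)} .
\]
Almost surely, for every $j$, we have $|I|/m\to p_j$ and $W_2(\varrho_0,\upsilon)\to0$ as $m\to\infty$. We work on this event.

\emph{Step 2: the subpopulation moves little.} Fix $t,\epsilon>0$ and a compact set $\mathcal F$, and choose $M>0$ with $\|\phi\|\le M$ on $\mathcal F$. The set
\[
\mathcal K=\{g:\|g\|\le M\text{ and }\ip{g}{\phi}\ge\epsilon/2\text{ for some }\phi\in\mathcal F\}
\]
is weakly compact and does not contain $0$. Take $\gamma$ from Lemma~\ref{coercive}, and put
\[
t_j=\min\Big\{t,\ \frac{\gamma^2p_j\lambda_j^2}{4M^2}\Big\}.
\]
The sequence $p_j\lambda_j^2$ is bounded, because $\int|z|^2d\mu\ge p_j\int|z|^2d\mu_j\ge c\,p_j\lambda_j^2$. Thus $t_j$ is at least a fixed multiple of $p_j\lambda_j^2$, and~\eqref{tailcond} gives $p_jA_j^2t_j\to\infty$. Fix $j\ge1/\gamma$ such that
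\begin{equation}\label{jchoice}
\gamma\,\epsilon\,p_jA_j^2t_j>2M^4 .
\end{equation}
Let $m$ be so large that $|I|\ge p_jm/2$ and $W_2(\varrho_0,\upsilon)\le\gamma/2$. For every $\phi\in\mathcal F$ and $s\le t_j$, the second estimate in~\eqref{en} gives
\[
W_2(\varrho_s,\varrho_0)^2\le\frac{m}{|I|\lambda_j^2}\cdot\frac{sM^2}{2}\le\frac{\gamma^2}{4}.
\]
Hence $W_2(\varrho_s,\upsilon)\le\gamma$ on $[0,t_j]$.

\emph{Step 3: a large residual would dissipate too much energy.} Suppose that $\|h_t\|^2\ge\epsilon$ for some $\phi\in\mathcal F$. By monotonicity and~\eqref{corr}, $\int_0^{t_j}\ip{h_s}{\phi}\,ds\ge\epsilon t_j$. The integrand is at most $M^2$. Therefore $h_s\in\mathcal K$ on a subset of $[0,t_j]$ of measure at least $\epsilon t_j/(2M^2)$. At each such time, Lemma~\ref{coercive} gives
\[
\frac1m\sum_i\dot a_i^2\ge\frac{|I|}{m}\int\ip{h_s}{\sigma_{T_jz}}^2d\varrho_s(z)\ge\frac{\gamma p_jA_j^2}{2}.
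\]
The first estimate in~\eqref{en} now yields $\gamma\epsilon p_jA_j^2t_j/(4M^2)\le M^2/2$, contradicting~\eqref{jchoice}. Thus $\|h_t\|^2<\epsilon$ for all $\phi\in\mathcal F$ and all large $m$, which proves (b).

Finally, $\max\{0,y\}^k$ has a superlinear profile with $y_j=0$, $P_j=0$, $\lambda_j=j$ and $A_j=j^k$. The Student density is at least a constant times $j^{-(d+1+\nu)}$ on $jU$. Hence $\mu\ge p_j\mu_j$ with $p_j$ a constant times $j^{-\nu}$, and~\eqref{tailcond} holds when $\nu<k+1$. The second moment is finite when $\nu>2$.
\end{proof}

\begin{remark}
The proof of (b) applies to every $C^1$ activation with a superlinear profile. This includes $e^y$, and also $|y|^q\cos y$ for $q>2$. In both cases take $y_j=2\pi j$, $\lambda_j=1$, $P_j=0$ and $A_j=\sigma(y_j)$.
\end{remark}

\section{Conclusion}
We have characterized the activation functions for which the curse of dimensionality in mean-field training time holds uniformly in the width. They are those with linear response, and for all of them one explicit target forces the exponent known from the Lipschitz case. For every other activation, a bound on the second moment places no restriction on the speed of learning. Three questions remain open.

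\textbf{Oscillating activations:} Theorem~\ref{fast}(a) covers every activation without linear response, but our proof for $\eta=1$ requires a superlinear profile. We do not know whether an instantaneous initialization for $\eta=1$ exists for every $C^1$ activation without linear response.

\textbf{Gaussian initialization:} For $\mathrm{ReLU}^k$, the Student distributions of Theorem~\ref{fast} are instantaneous and compactly supported distributions are not. Theorem~\ref{tail} shows that the gain from a Gaussian tail is at most polylogarithmic in the width. It does not decide whether the risk at a fixed time tends to zero.

\textbf{Optimal time and step counts:} The exponent in Theorem~\ref{approx} is optimal over activations with linear response, but we do not claim this for the training exponent in Theorem~\ref{slow}. Also, a vanishing flow time does not imply a small number of gradient steps, since the stable step size may shrink with the width. It would be interesting to find the corresponding law for the number of steps.

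\appendix

\section{Proof of Lemma \ref{tauber}}\label{app:tauber}
\begin{proof}
Let $g$ be as in the definition of linear response, extended by zero outside $Q$. The Fourier transform of $\mathsf R_\omega g$ is the restriction of $\hat g$ to the line $\R\omega$. Hence $u=\mathsf R_\omega g$ is nonzero for some $\omega$. This function is integrable and compactly supported, and
\begin{equation}\label{ubound}
\Big|\int u(s)\,\sigma(\lambda s+b)\,ds\Big|\le C(1+|\lambda|+|b|)\qquad(\lambda,b\in\R).
\end{equation}
By the Weierstrass theorem, some moment of $u$ is nonzero. Let $n$ be the least integer with $\int s^nu\,ds\ne0$. Then $u=\Phi^{(n)}$ for a compactly supported $\Phi\in L^1$ with $\int\Phi\ne0$.

The integral $\int s^l\Phi(s-i)\,ds$ is a polynomial in $i$ of degree exactly $l$. By the invertibility of the Vandermonde matrix, there is a kernel $K=\sum_{i=0}^nc_i\Phi(\cdot-i)$ with $\int K=1$ and $\int s^lK\,ds=0$ for $1\le l\le n$. Put $K_\epsilon=\epsilon^{-1}K(\cdot/\epsilon)$. Taylor's formula gives
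\begin{equation}\label{taylor}
\|\varphi-K_\epsilon*\varphi\|_{L^1}\le C\epsilon^{n+1}\|\varphi^{(n+1)}\|_{L^1}\qquad(\varphi\in C_c^\infty(\R)).
\end{equation}
For $0<\epsilon\le1$ and $y$ in a fixed bounded interval, \eqref{ubound} gives
\begin{align}
\Big|\int(K_\epsilon)^{(n)}(s-y)\,\sigma(\lambda s+b)\,ds\Big|
&=\epsilon^{-n}\Big|\sum_ic_i\int u(s)\,\sigma\big(\lambda\epsilon s+\lambda(y+\epsilon i)+b\big)\,ds\Big|\notag\\
&\le C\epsilon^{-n}(1+|\lambda|+|b|).\label{kbound}
\end{align}

Let $D=1+\|K\|_{L^1}$ and $\epsilon_j=\epsilon(2D)^{-j}$. Define $v_0=v$ and $v_{j+1}=v_j-K_{\epsilon_j}*v_j$. Since $\sum_j\epsilon_j\le2$, all $v_j$ are supported in a fixed bounded interval. Each operator $\varphi\mapsto\varphi-K_{\epsilon_j}*\varphi$ has norm at most $D$ on $L^1$, and these operators commute with each other and with differentiation. Applying~\eqref{taylor} to the one with the smallest scale gives
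\[
\|v_j^{(l)}\|_{L^1}\le CD^{j-1}\epsilon_{j-1}^{n+1}\|v^{(n+1+l)}\|_{L^1}\qquad(j\ge1,\ l\ge0).
\]
With $l=n$, this shows that $v_j^{(n)}\to0$ in $L^1$, so that $v^{(n)}=\sum_{j\ge0}(K_{\epsilon_j})^{(n)}*v_j$ in $L^1$. With $l=0$, it shows that $\epsilon_j^{-n}\|v_j\|_{L^1}\le C2^{-j}\epsilon\|v^{(n+1)}\|_{L^1}$ for $j\ge1$. By~\eqref{kbound},
\[
\Big|\int v^{(n)}(s)\,\sigma(\lambda s+b)\,ds\Big|\le C(1+|\lambda|+|b|)\sum_{j\ge0}\epsilon_j^{-n}\|v_j\|_{L^1},
\]
and summing the series proves the lemma.
\end{proof}

\section{Proof of Lemma \ref{radon}}\label{app:radon}
\begin{proof}
We have $(\mathsf R_\omega G)'=\mathsf R_\omega(\omega\cdot\nabla G)$ and $\omega\cdot\nabla(\chi e^{i\xi\psi})=\xi\tilde\chi e^{i\xi\psi}$, where $\tilde\chi$ ranges over another bounded family. It therefore suffices to treat $l=0$. By duality, we must show that
\[
I=\int F(\omega\cdot x+\omega_d)\,\chi(x)\,e^{i\xi\psi(x)}\,dx=O(\xi^{-d/2})
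\]
uniformly over measurable $F$ with $|F|\le1$. Constants below depend only on $d$ and the family.

Use the coordinates $\rho=1+x_d$ and $y=(x_1,\dots,x_{d-1})/\rho$. Then $\psi=|y|^2$. After a rotation in $y$, we have $\omega\cdot x+\omega_d=\rho\,\ell(y_1)$, where $\ell(y_1)=\alpha y_1+\beta$ with $\alpha\ge0$ and $\alpha^2+\beta^2=1$. Thus
\[
I=\iint F\big(\rho\,\ell(y_1)\big)\,e^{i\xi|y|^2}A(y,\rho)\,dy\,d\rho .
\]
The amplitude $A$ has uniformly bounded derivatives of each order. It is supported in $\{4c_0\le|y|\le Y,\ 1\le\rho\le2\}$ for constants $c_0,Y>0$.

Write $y=(y_1,y')$ with $y'\in\R^{d-2}$. With a smooth cutoff in $y_1$, split $A=A_0+A_1$, so that $|y_1|\le2c_0$ on the support of $A_0$ and $|y_1|\ge c_0$ on the support of $A_1$. On the support of $A_0$ we have $|y'|\ge2c_0$. Since the factor involving $F$ does not depend on $y'$, repeated integration by parts in $y'$ shows that $A_0$ contributes $O(\xi^{-d})$.

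For $A_1$, the Fourier transform of the Gaussian gives
\[
\Big|\int_{\R^{d-2}}e^{i\xi|y'|^2}H(y')\,dy'\Big|\le C\xi^{-(d-2)/2}\|\hat H\|_{L^1}\qquad(H\in C_c^\infty(\R^{d-2})).
\]
Apply this to $A_1$ and to its derivatives in $(y_1,\rho)$. We get $\int e^{i\xi|y'|^2}A_1\,dy'=\xi^{-(d-2)/2}B(y_1,\rho)$, where $B$ is bounded in $C^2$ uniformly in $\xi$ and is supported in $\{c_0\le|y_1|\le Y,\ 1\le\rho\le2\}$. Substituting $s=\rho\,\ell(y_1)$ for $\rho$, the contribution of $A_1$ becomes
\[
\xi^{-(d-2)/2}\int F(s)J(s)\,ds,\qquad J(s)=\int e^{i\xi y_1^2}B_s(y_1)\,dy_1,\qquad B_s(y_1)=\frac{B\big(y_1,s/\ell(y_1)\big)}{|\ell(y_1)|}.
\]

Let $s\ne0$. On the support of $B_s$ we have $|s|/2\le|\ell(y_1)|\le|s|$, and in particular $|s|\le2(Y+1)$. Hence $|B_s^{(j)}|\le C|s|^{-1-j}$ for $j=0,1,2$. This support has measure at most $C|s|$. Indeed, if $\alpha\ge\frac1{4(Y+1)}$, its measure is at most $2|s|/\alpha$. Otherwise $|\ell|\ge\frac12$ on $[-Y,Y]$, so the support is empty unless $|s|\ge\frac12$, in which case its measure is at most $2Y\le4Y|s|$.

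Since $|y_1|\ge c_0$ on the support, the trivial estimate and two integrations by parts give
\[
|J(s)|\le C\min\{1,(\xi|s|)^{-2}\}.
\]
Therefore $\int|J|\,ds\le C/\xi$, and $|I|\le C\xi^{-d/2}$.
\end{proof}

\section{Proof of Lemma \ref{profile}}\label{app:profile}
\begin{proof}
Write $E(\lambda)=E_n(\sigma;\lambda)$.

(i)$\Rightarrow$(ii). Choose a nonzero $g\in L^2(Q)$ orthogonal to all polynomials of degree at most $n$. Then $|\ip{g}{\sigma_z}|\le\|g\|\,E(1+|z|_1)$. If (ii) fails, $\sigma$ therefore has linear response.

(iii)$\Rightarrow$(i). Given $g\ne0$, apply Lemma~\ref{coercive} with $\mathcal K=\{g\}$ and $\varrho=\upsilon$. For large $j$, there is $z\in T_jU$ with $|\ip{g}{\sigma_z}|\ge\sqrt\gamma\,A_j$. Here $1+|z|\le\rho_j$, and $A_j/\rho_j\ge\lambda_jA_j/\rho_j^2\to\infty$.

(ii)$\Rightarrow$(iii). The function $E(\lambda)/\lambda$ is continuous on $(0,\infty)$, bounded near $0$, and unbounded. For large $j$, let $\Lambda_j$ be the least $\lambda>0$ with $E(\lambda)=j\lambda$. Then $\Lambda_j\to\infty$. Since $E(\lambda)=o(\lambda^n)$, the ratio $E(\lambda)/\lambda^n$ attains its maximum over $[\Lambda_j,\infty)$ at some point $\lambda_j$. Put $A_j=E(\lambda_j)$. Then
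\[
A_j\ge(\lambda_j/\Lambda_j)^n\,j\Lambda_j\ge j\lambda_j .
\]
For $\lambda\le\Lambda_j$ we have $E(\lambda)\le j\lambda\le(\lambda/\lambda_j)A_j$, and for $\lambda\ge\Lambda_j$ we have $E(\lambda)\le(\lambda/\lambda_j)^nA_j$.

Let $P_j\in\mathcal P_n$ be the best uniform approximation to $\sigma(\lambda_js)$ on $[-1,1]$. Define $\tau_j(s)=(\sigma(\lambda_js)-P_j(s))/A_j$ for all $s\in\R$. The preceding bounds give
\begin{equation}\label{peak}
\max_{[-1,1]}|\tau_j|=E_n(\tau_j;1)=1,\qquad E_n(\tau_j;t)\le\max\{t,t^n\}\quad(t>0).
\end{equation}
We check that the sequence $(\tau_j)$ is locally bounded and equicontinuous.

\emph{Boundedness.} For $t\ge1$, the best approximation to $\tau_j$ on $[-t,t]$ is bounded by $1+t^n$ on $[-1,1]$. All norms on $\mathcal P_n$ are equivalent, so this polynomial, and hence $\tau_j$, is bounded on $[-t,t]$ uniformly in $j$.

\emph{Equicontinuity at the origin.} Let $S_l$ be the best approximation to $\tau_j$ on $I_l=[-2^{-l},2^{-l}]$, with $S_0=0$. By~\eqref{peak}, $|S_l-S_{l-1}|\le3\cdot2^{-l}$ on $I_l$. Markov's inequality for polynomials gives $|(S_l-S_{l-1})'|\le3n^2$ there, so $|S_l'|\le3n^2l$ on $I_l$. Therefore $|\tau_j(s)-\tau_j(0)|\le(2+3n^2l)2^{-l}$ for $s\in I_l$.

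\emph{Equicontinuity elsewhere.} Let $J$ be a compact interval not containing $0$. Choose a smooth $\varphi\ge0$ that equals one on $J$ and has compact support in the open half-line containing $J$. For large $j$, the derivative $\tau_j^{(n+1)}$ has one sign on the support of $\varphi$. Hence
\[
\int_J|\tau_j^{(n+1)}|\le\Big|\int\varphi\,\tau_j^{(n+1)}\Big|=\Big|\int\varphi^{(n+1)}\tau_j\Big|,
\]
which is bounded in $j$. By Taylor's formula, $\tau_j$ is on $J$ the sum of an element of $\mathcal P_n$ and a remainder that is bounded in $C^1(J)$. Since $\tau_j$ is bounded, so is the polynomial, and thus $\tau_j'$ is bounded on $J$.

By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a function $\tau$ with $E_n(\tau;1)=1$ and $E_n(\tau;t)\le t^n$ for $t\ge1$. The first property excludes polynomials of degree at most $n$. The second excludes polynomials of degree $n'>n$, for which $E_n(\tau;t)$ grows like $t^{n'}$. So $\tau$ is not a polynomial on some interval $[-t,t]$. Replacing $\lambda_j$ by $t\lambda_j$ and $P_j(s)$ by $P_j(ts)$, and taking $y_j=0$, we obtain a superlinear profile, because $\lambda_j\to\infty$ and $A_j/\lambda_j\to\infty$.
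\end{proof}

\section{Proof of Theorem \ref{tail}}\label{app:tail}
\begin{proof}
Constants in this proof depend only on $d$ and $r$. Let $\xi=(MSt)^{6/d}$, where $M$ is a large constant. Fix a nonzero real $\chi\in C_c^\infty((0,1)^d)$, and let $\phi=c_0\xi^{-r}\chi\cos(\xi\psi)$, with $c_0$ small enough that $\phi\in\mathcal B_r$. Since $\int\chi^2\cos^2(\xi\psi)\to\frac12\int\chi^2$ as $\xi\to\infty$, we have $c\xi^{-r}\le\|\phi\|\le1$. By Lemma~\ref{radon}, for $|z|\le\rho+1$,
\[
|\ip{\phi}{\sigma_z}|\le\beta:=CS\xi^{-r-d/2}=C\xi^{-r}M^{-3}S^{-2}t^{-3}.
\]

Let $t_1\le t$ be the largest time such that all $|z_i|\le\rho+1$ on $[0,t_1]$, and put $\alpha(s)=(\frac1m\sum_ia_i(s)^2)^{1/2}$. On $[0,t_1]$, identity~\eqref{aid} gives
\[
\tfrac12(\alpha^2)'+\|f_s\|^2=\ip{\phi}{f_s}\le\beta\alpha .
\]
Hence $\alpha(s)\le\beta s$ and $\int_0^{t_1}\|f_s\|^2ds\le\beta^2t^2$. Since $|\dot a_i|\le\beta+S\|f_s\|$, we get $|a_i|\le2S\beta t^{3/2}$. Since $\|h_s\|\le1$, we also have $|\dot z_i|\le S|a_i|$. For large $M$, it follows that
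\[
|z_i(s)-z_i(0)|\le2S^2\beta t^{5/2}\le2CM^{-3}<1\qquad(s\le t_1).
\]
Therefore $t_1=t$. Increasing $M$ if necessary, we conclude that
\[
2\Rp(\pi_m^t)\ge\|\phi\|^2-2\ip{\phi}{f_t}\ge\|\phi\|^2-2\beta^2t\ge\tfrac12\|\phi\|^2\ge c\,(St)^{-12r/d}.\qedhere
\]
\end{proof}

\end{document}
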